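# Multi-Vertex Swaps for the Prize-Collecting Steiner Tree Problem Can Be Searched Faster than They Can Be Enumerated

Claude

*Autonomous unpublished manuscript*

**Abstract.** In local search for the prize-collecting Steiner tree problem (PCSTP), a $k$-swap replaces $k$ vertices of the current solution by $k$ outside vertices and rebuilds a minimum spanning tree (MST). A connected graph with $n$ vertices and $m$ edges may admit $\Theta(n^{2k})$ such moves. We prove that, for fixed $k\ge2$ and $\varepsilon>0$, a best $k$-swap can be found deterministically in $O(\min\{m,n^{3/2}\}^k\, n^\varepsilon)$ time, for arbitrary non-negative costs and prizes. On sparse graphs this is essentially the square root of the number of moves. More generally, for fixed $a$ and $b$, a best move with $a$ deletions and $b$ insertions can be found in $O(m^{\max\{1,b,(a+b)/2\}+\varepsilon})$ time. The algorithm is combinatorial. Under the Combinatorial Clique Hypothesis, no combinatorial algorithm has smaller exponents.

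**Keywords:** Computational complexity, prize-collecting Steiner tree, local search, vertex swap, minimum spanning tree.

## 1 Introduction

The prize-collecting Steiner tree problem (PCSTP) models the design of a network in which serving a customer is optional. An instance is a connected simple graph $G=(V,E)$ with $n$ vertices, $m$ edges, edge costs $c_e\ge0$ and vertex prizes $p_v\ge0$. A tree pays for its edges and for the prizes that it misses [1]. The best tree on a given vertex set is an MST, so the task is to choose a non-empty $S\subseteq V$ minimizing

$$f(S)=\operatorname{mst}(G[S])+\sum_{v\notin S}p_v, \tag{1}$$

where $f(S)=\infty$ if $G[S]$ is disconnected.

Many heuristics improve $S$ by local moves [2]. Uchoa and Werneck [3] search the single insertions and the single deletions in $O(m\log n)$ time. Fu and Hao [4] demonstrated the value of swapping a vertex of $S$ with an outside vertex. Ming, Chen, Chen and Fu [5] extended that operator to arbitrary edge costs, and evaluate all $O(n^2)$ swaps in $O(nm\log n)$ time.

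The question behind these works is how large a neighborhood one can afford to search. An *$(a,b)$-exchange* replaces $S$ by $(S\setminus F)\cup U$, where $F\subseteq S$, $U\subseteq V\setminus S$, $|F|=a$, $|U|=b$, and the new set is non-empty. A *$k$-swap* is a $(k,k)$-exchange. An exchange is *best* if it minimizes the new value of $f$. Enumerating all but one swapped pair and applying [5] finds a best $k$-swap in $O(n^{2k-1}m\log n)$ time. Any method that evaluates the moves individually needs $\Omega(n^{2k})$ time in the worst case. For $k\ge2$, we know of no published algorithm that gets below this bound on general graphs.

This paper gives such an algorithm. Fix $a,b\ge0$ and $\varepsilon>0$. We find a best $(a,b)$-exchange in time

$$O(m^{\gamma+\varepsilon}),\qquad \gamma=\max\{1,\ b,\ (a+b)/2\}, \tag{2}$$

and, if $a\ge2$, in time

$$O\Big(\big(m+n^{b+a/2}\min\{1,\ m/n^{3/2}\}^{\min\{a,b\}}\big)\,n^\varepsilon\Big). \tag{3}$$

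Some cases are listed below, with factors $n^\varepsilon$ omitted.

| Move | Number of moves | Time if $m=O(n)$ | Time for any $m$ |
|---|---|---|---|
| $a\ge2$ deletions | $n^a$ | $n^{a/2}$ | $m+n^{a/2}$ |
| $(2,1)$-exchange | $n^3$ | $n^{3/2}$ | $n^2$ |
| 2-swap | $n^4$ | $n^2$ | $n^3$ |
| $k$-swap, $k\ge2$ | $n^{2k}$ | $n^k$ | $n^{3k/2}$ |

Section 4 gives matching lower bounds for combinatorial algorithms, conditional on the Combinatorial Clique Hypothesis. The upper bounds also apply to multi-swap local search for the median problem [6], where $n$ counts facilities and clients. To see this, join a root to every facility at cost zero, join clients to facilities at their service costs, and give the root and the clients prohibitively large prizes.

Enumeration has been beaten for other neighborhoods, such as $k$-opt for the traveling salesman problem [7, 8]. Our recursion follows the pattern of alternately cutting and simplifying that was developed for Klee's measure problem by Overmars and Yap [9] and by Chan [10]. From dynamic MST algorithms we borrow tree clusters [11], the shrinking of a graph to the part that may change [12], and compressed path trees [13]. Our edge sparsification adapts an idea of Dinitz and Krauthgamer [14].

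The main new step is a simplification for vertex deletions (Lemma 4). Suppose that one vertex is to be deleted from a region that meets the rest of the graph in $z$ vertices. Then the region can be replaced by one of size $O(z+1)$, whatever happens elsewhere.

## 2 Method and complexity

Additions, subtractions and comparisons of numbers take unit time. Fix a number $L$ larger than the sum of all costs and prizes. All auxiliary graphs are multigraphs with costs in $[0,L)$, and unions of graphs keep parallel edges.

For a graph $D$, let $|D|$ count its vertices and edges, and let $\kappa(D)$ count its components. Let $D_t$ be its spanning subgraph of edges of cost at most $t$. Kruskal's algorithm shows that

$$\mu(D):=\int_0^L\kappa(D_t)\,dt=\min_{\Phi}\big(c(\Phi)+L\kappa(\Phi)\big), \tag{4}$$

where $\Phi$ ranges over the acyclic spanning subgraphs of $D$. A minimum spanning forest (MSF) attains the minimum.

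The *bottleneck* $\beta_D(y,z)$ is the least $t\ge0$ for which $y$ and $z$ are connected in $D_t$, or $L$ if there is none. We write $D\equiv_Z D'$ if both graphs contain $Z$ and their bottlenecks agree on $Z$. An edge $yz$ is *implied* by $D$ if its cost is at least $\beta_D(y,z)$. Adding an implied edge changes neither $\beta$ nor $\mu$, and an MSF implies every edge of its graph.

We use two small representations of the bottlenecks on a set $Z$.

- The *trace* $\operatorname{tr}(D,Z)$ is a forest on $Z$ with $\operatorname{tr}(D,Z)\equiv_Z D$. To obtain it, run Kruskal's algorithm on $D$, keeping a representative from $Z$ in each component that meets $Z$. Whenever two such components merge, join their representatives at the current cost.
- For a forest $M$, the *hull* of $Z$ consists of $Z$ and all paths of $M$ between its vertices. Its *key vertices* are those that lie in $Z$ or have degree at least three in the hull. There are at most $2|Z|$ of them, and they divide the hull into paths called *segments*. The *skeleton* $\operatorname{sk}(M,Z)$ replaces each segment by one edge, whose cost is the largest cost on the segment. Thus $\operatorname{sk}(M,Z)\equiv_Z M$.

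After $O(|M|\log|M|)$ preprocessing, a skeleton can be built in $O(|Z|\log|M|)$ time by sorting $Z$ in preorder and querying lowest common ancestors and path maxima.

**Subproblems:** A subproblem consists of the following data.

- A *core* graph $H$, a set $B\subseteq V(H)$ of *hubs*, and a partition of $V(H)\setminus B$ into *parts* $V_1,\dots,V_q$. An edge between different parts is a *cross edge*.
- A set of $a'\le a$ *slots*, one for each vertex still to be deleted. Each slot belongs to a part, and every part has a slot unless $a'=0$. Slot $j$ has a price function $\pi_j:V(H)\to\mathbb R\cup\{\infty\}$, which is infinite outside its part.
- A set $W$ of *outer vertices*, a set of *outer edges* between $W$ and $V(H)$, and a budget $b'\le b$.

We maintain two invariants: $|B|+b'\le 2a+b$, and every cross edge is implied by the non-cross edges of $H$. By the second, $H$ has an MSF without cross edges. The size $N$ of a subproblem counts all its vertices and edges, and degrees include outer edges.

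A *placement* assigns distinct core vertices $x_j$ to the slots. Write $F$ for the set of these vertices. For every $U\subseteq W$ with $|U|\le b'$, and every set $A$ of pairs from $B\cup U$, we must compute

$$\tau(U,A)=\min_{\text{placements}}\Big(\sum_j\pi_j(x_j)+\mu\big((H-F)+U+A^0\big)\Big). \tag{5}$$

Here $+U$ adds $U$ with its surviving outer edges, and $+A^0$ adds the pairs of $A$ as edges of cost zero. The table $\tau$ has $O(N^b)$ entries. Each finite entry is stored with a placement attaining it.

The initial subproblem has $H=G[S]$, no hubs, one part, $a$ slots with prices $p$, $W=V\setminus S$ and $b'=b$. Its outer edges are the edges of $G$ between $W$ and $S$.

Algorithm 1 uses a large integer constant $r$, chosen below. An outer vertex $u$ is *heavy* if $1+\deg u>N/r$, so fewer than $r$ vertices are heavy. To *absorb* $u$, move it and its edges into the core, make it a hub, and decrease $b'$ by one. To *fix* slot $j$ at $y$, remove both the slot and the vertex $y$. After either operation, merge all parts into one and keep the remaining prices. Both invariants then hold.

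**Algorithm 1** Computing the table of a subproblem.

```
if N < r² or there is no slot then compute τ directly and return
M ← an MSF of H without cross edges;  set all entries of τ to ∞
if b' ≥ 1 then
    for each heavy outer vertex u do
        absorb u and recursively compute the resulting table τ'
        τ(U,A) ← τ'(U∖{u},A) for all entries with u ∈ U
for each box produced by the cutting phase do
    apply the localization phase and the compression phase
    recursively compute the table τ' of the resulting subproblem
    update τ from τ' by the merging phase
for each separator y ∉ B produced by the cutting phase, and each slot j, do
    fix j at y and recursively compute the resulting table τ'
    τ(U,A) ← min{τ(U,A), π_j(y) + τ'(U,A)} for all entries
```

In the four phases below, hidden constants depend only on $a$ and $b$, and not on $r$.

**Cutting phase:** Pack the non-heavy outer vertices greedily into $O(r)$ groups, each with $\sum(1+\deg u)\le N/r$. Choose at most $b'$ groups and call their union $R$. Then process the parts in order. At part $V_i$, give each $v\in V_i$ the weight

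$$\omega(v)=1+\deg v+r\,e(v),$$

where $e(v)$ counts the edges from $v$ to $R$ and to the clusters chosen for earlier parts. Hubs have weight zero. Put $s_i=r$ if $V_i$ has one slot, and $s_i=r^2$ otherwise.

Lemma 2 splits the forest $M[V_i\cup B]$ into $O(s_i)$ *separators*, which include $B$, and $O(s_i)$ *clusters*. Each cluster has at most a $1/s_i$ fraction of the total weight. It has at most two outside neighbors in $M$, and they are separators. Choose a cluster for each slot of $V_i$, and go on to the next part.

A *box* is a complete sequence of these choices, and we generate all boxes. Note that the splitting of a part depends on the earlier choices. A box is *regular* if slots of the same part always receive the same cluster.

**Complexity:** The set $R$ has total degree $O(N/r)$. If the same holds for the earlier clusters, then $\omega(V_i)=O(N)$. By induction, every chosen cluster has weight $O(N/s_i)$. In particular, it has total degree $O(N/r)$, and it has only $O(N/r^2)$ edges to $R$ and to clusters of earlier parts.

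There are $O(r^b\prod_i s_i)=O(r^{a+b})$ regular boxes. The total number of boxes and separators is $r^{O(1)}$, and they are generated in $r^{O(1)}N$ time.

**Localization phase:** For a given box, let $C$ be the union of its clusters. Let $B'$ be the set of neighbors of $C$ in $M$ that lie outside $C$, so $|B'|\le2a$. Put $M^{\rm out}=M-C$. For a core vertex $y\notin C$, let $h(y)$ be a vertex of $B'$ with the least bottleneck to $y$ in $M^{\rm out}$. For $y\in C$, let $h(y)=y$. Form a graph $H'$ on $C\cup B'$ from

1. the edges of $M$ with an end in $C$;
2. the edges of $\operatorname{tr}(M^{\rm out},B')$;
3. an edge $h(y)h(z)$ of cost $c_e$ for each edge $e=yz$ of $H$ not in $M$, provided that each end $v\notin C$ of $e$ satisfies $\beta_{M^{\rm out}}(v,h(v))\le c_e$.

If $B'$ is empty, an end outside $C$ fails this test. Discard loops, and keep only a cheapest edge between any two vertices of $B'$.

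The new subproblem has core $H'$, hubs $B'$ and budget $b'$. Its parts are the distinct chosen clusters, and each price is made infinite outside the cluster of its slot. Its outer edges are those between $R$ and $C$, and its outer vertex set $W'$ consists of their ends in $R$.

**Complexity:** One traversal of $M^{\rm out}$ from each vertex of $B'$ determines $h$. The phase takes $O(N\log N)$ time. By the bounds of the cutting phase, the new subproblem has $O(N/r^2)$ cross edges and outer edges.

**Compression phase:** Treat in turn each new part $C_i$ that has exactly one slot. Let $D$ be the graph on $C_i\cup B'$ formed by the non-cross core edges with an end in $C_i$. Let $Z$ consist of $B'$ and the vertices of $C_i$ incident with cross edges or outer edges. Replace $D$ and the price function of the slot by the graph $D^*$ and the prices $\pi^*$ of Lemma 4.

**Complexity:** This takes $O(N\log N)$ time, and $|D^*|=O(|Z|+1)=O(N/r^2)$. A new part with several slots comes from an old part with $s_i=r^2$, so it already has weight $O(N/r^2)$. Hence the whole new subproblem has size $O(N/r^2)$.

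**Merging phase:** Consider an entry $(U,A)$ with $U\subseteq R$. Let $K=M^{\rm out}+U+A^0$, using the outer edges from $U$ to vertices outside $C$. Put $U'=U\cap W'$ and $K^*=\operatorname{tr}(K,B'\cup U')$. Replace $\tau(U,A)$ by

$$\mu(K)-\mu(K^*)+\min_{A'\subseteq E(K^*)}\big(c(A')+\tau'(U',A')\big) \tag{6}$$

if this value is smaller.

**Complexity:** We do not build $K$. Instead, we replace $M^{\rm out}$ by its skeleton on $B$, $B'$ and the neighbors of $U$ outside $C$. By Lemma 1, this preserves the bottlenecks on $B'\cup U'$. It changes $\mu(K)$ by the known difference between the $\mu$-values of the two forests.

Since $K^*$ has constant size, (6) takes $O((1+\sum_{u\in U}\deg u)\log N)$ time. Each outer vertex occurs in $O(N^{b-1})$ entries. Including preprocessing, the phase therefore takes $O(N^{\max\{1,b\}}\log N)$ time. The same computation of $\mu(K)$, with $C=\emptyset$, solves a subproblem without slots.

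**Complexity of the recursion:** Call $(a'+b',\,a'-q)$ the *type* of a subproblem, and order the finitely many types lexicographically. Absorbing and fixing lower the first coordinate. An irregular box has more parts, so it lowers the second. Only regular boxes preserve the type.

Assume inductively that all lower types take $O(N^{\gamma+\varepsilon})$ time. Then the current type satisfies

$$\operatorname{Time}(N)\le c_0r^{a+b}\operatorname{Time}(c_0N/r^2)+O_r(N^{\gamma+\varepsilon}),$$

where $c_0\ge1$ depends only on $a$ and $b$. Since $2\gamma\ge a+b$,

$$c_0r^{a+b}(c_0/r^2)^{\gamma+\varepsilon}\le c_0^{1+\gamma+\varepsilon}r^{-2\varepsilon}.$$

Choose $r$ so that the right side is at most $1/2$ and $r^2\ge2c_0$. Then $\operatorname{Time}(N)=O(N^{\gamma+\varepsilon})$ for every type.

**Dense graphs:** Let $a\ge2$. First replace $G[S]$ by the subgraph of Lemma 5, which has $O(n\log^{2a}n)$ edges. Pack $V\setminus S$ into $O(m/n)$ groups, each with at most $n$ edges to $S$. Fix an integer $g$ with $0\le g\le\min\{a,b\}$.

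Enumerate a set $U_0$ of $b-g$ outside vertices, together with at most $g$ groups. Add $U_0$ to the core with infinite prices. Run Algorithm 1 with budget $g$, taking the vertices of the chosen groups outside $U_0$ as outer vertices.

**Complexity:** There are $O(n^{b-g}(m/n)^g)$ runs, each of size $O(n\log^{2a}n)$. As $a\ge2$ and $g\le a$, each takes $O(n^{(a+g)/2+\varepsilon})$ time. The total is

$$O\big(m\log^{2a+1}n+n^{b+a/2+\varepsilon}(m/n^{3/2})^g\big).$$

Take $g=\min\{a,b\}$ if $m\le n^{3/2}$, and $g=0$ otherwise.

**Summary:** Algorithm 1 runs within bound (2). For $a\ge2$, its version for dense graphs runs within bound (3).

## 3 Proof of correctness

We first prove the statements used by the phases, and then show that the computed tables yield a best exchange.

**Lemma 1.** (i) Suppose that $D\equiv_ZD'$, and that $K$ shares only vertices of $Z$ with $D$ and with $D'$. Then $D\cup K\equiv_{Z\cup V(K)}D'\cup K$, and

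$$\mu(D\cup K)-\mu(D)=\mu(D'\cup K)-\mu(D').$$

(ii) If $V(K)\subseteq V(D)$, then $\mu(D\cup K)=\min_{A\subseteq E(K)}\big(c(A)+\mu(D+A^0)\big)$.

**Proof:** (i) Fix $t\in[0,L)$. The graphs $D_t$ and $D'_t$ induce the same partition of $Z$. Components of $D_t$ that avoid $Z$ are unaffected by $K$. The other components of $(D\cup K)_t$ correspond to the classes of $Z\cup V(K)$ generated by this partition and the edges of $K_t$. These classes, and the number $\kappa((D\cup K)_t)-\kappa(D_t)$, are therefore the same for $D'$. Now integrate over $t$.

(ii) Use the minimum in (4). A forest in $D+A^0$ gives a forest in $D\cup K$ that costs at most $c(A)$ more. Conversely, let $A$ consist of the edges of $K$ in an MSF of $D\cup K$. ■

**Lemma 2.** Let $M$ be a forest with non-negative vertex weights of total $w$, let $B\subseteq V(M)$, and let $s\ge1$. In linear time one can find a set $Y\supseteq B$ of $O(s+|B|)$ separators and a partition of $V(M)\setminus Y$ into $O(s+|B|)$ clusters. Each cluster has weight at most $w/s$ and at most two outside neighbors, all in $Y$.

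**Proof:** Root the trees and proceed from the leaves upward. Whenever the remaining subtree of a vertex weighs more than $w/s$, mark that vertex and cut off the subtree. Fewer than $s$ vertices are marked. Let $Y$ be the closure of $B$ and the marked vertices under lowest common ancestors. Then $|Y|\le2(s+|B|)$.

Each component of $M-Y$ weighs at most $w/s$ and has at most one neighbor above it. It also has at most one neighbor below it, because the lowest common ancestor of two such neighbors would lie in the component. A neighbor set of size two is determined by its lower vertex, so at most $2|Y|+1$ neighbor sets occur.

For each neighbor set, pack its components in sequence, starting a new cluster whenever the weight would exceed $w/s$. Two consecutive clusters together weigh more than $w/s$. Hence there are at most $2s+2|Y|+1$ clusters. ■

**Lemma 3.** In the localization phase, every $F\subseteq C$ satisfies

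$$H-F\ \equiv_{V(H)\setminus F}\ (H'-F)\cup M^{\rm out}.$$

Moreover, every cross edge of $H'$ is implied by the non-cross edges of $H'$.

**Proof:** Discarding loops and more expensive parallel edges is harmless, so we ignore that step. Both graphs contain $M-F$, which contains $M^{\rm out}$. The trace edges are implied by $M^{\rm out}$.

Let $e=yz$ be an edge of $H$ not in $M$. If $e$ passes the test, each of its ends either stays in $C$ or moves along a path of $M^{\rm out}$ with costs at most $c_e$. Thus $e$ survives the deletion of $F$ exactly when its image does. Given $M^{\rm out}$, each of the two edges implies the other.

Suppose that $e$ fails the test at $y\notin C$. Its path in $M$ has costs at most $c_e$. If this path met $C$, then its portion from $y$ to the last vertex before first entering $C$ would lie in $M^{\rm out}$ and end in $B'$. The test at $y$ would then succeed. So the path avoids $C$, and $M^{\rm out}$ implies $e$. This proves the equivalence.

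No edge of $M$ joins two different clusters. A cross edge of $H'$ is therefore an unmoved edge of $H$ that is not in $M$. Its path in $M$ consists of edges with an end in $C$ and of subpaths of $M^{\rm out}$ between vertices of $B'$. The former are non-cross edges of $H'$, and the latter can be replaced by paths in the trace. ■

The next lemma uses the following published result [15, 16]. Given a 2-connected graph $D$ with MST $M$, one can compute in $O(|D|\log|D|)$ total time, for every vertex $x$, a set of edges that completes $M-x$ to an MST of $D-x$.

This extends to an MSF of any graph. Keep only the cheapest of parallel edges, add to each component an apex joined to all its vertices at cost $L$, and discard the apex edges from the answers.

**Lemma 4.** Let $D$ be a graph, $Z\subseteq V(D)$, and $\pi:V(D)\to\mathbb R\cup\{\infty\}$. In $O(|D|\log|D|)$ time one can compute a graph $D^*$, prices $\pi^*$ and a set $X$ such that

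- $Z\subseteq X\subseteq V(D^*)\subseteq V(D)$ and $|D^*|=O(|Z|+1)$;
- $D^*\equiv_ZD$;
- $\pi^*$ is infinite outside $X$ and wherever $\pi$ is infinite.

Moreover, for every graph $K$ that shares only vertices of $Z$ with $D$:

(i) the function $\varphi(x)=\pi(x)+\mu((D\cup K)-x)$ attains its minimum over $V(D)$ in $X$;

(ii) $\varphi(x)=\pi^*(x)+\mu((D^*\cup K)-x)$ for all $x\in X$.

**Proof:** (1) *The effect of one deletion.* Compute an MSF $M$ of $D$ and the replacement edges of every vertex. They give all values $\mu(D-x)$.

The path in $M$ of a replacement edge for $x$ passes through $x$. Move the ends of the edge to the two neighbors of $x$ on that path, keeping its cost. The moved edges form a forest $P_x$ on the neighbors of $x$ in $M$. These forests have total size $O(|D|)$.

A replacement edge costs at least as much as every edge on its path. Hence the forest $(M-x)\cup P_x$ has the same bottlenecks as $D-x$. Also, for distinct neighbors $y,z$ of $x$ in $M$,

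$$\beta_{P_x}(y,z)\ge\max\{c_{xy},c_{xz}\}, \tag{7}$$

where $c_{xy}$ and $c_{xz}$ are the costs of the edges of $M$. Following paths in $(M-x)\cup P_x$ and using (7), we obtain for all $v,w\ne x$

$$\beta_{D-x}(v,w)=\begin{cases}\max\{\beta_M(v,w),\,\beta_{P_x}(y,z)\}&\text{if the $v$–$w$ path of $M$ contains the subpath } yxz,\\ \beta_M(v,w)&\text{otherwise.}\end{cases} \tag{8}$$

(2) *The set $X$.* Put $\psi(x)=\pi(x)+\mu(D-x)$, and consider the hull of $Z$ in $M$. If $x$ is interior to a segment with ends $v,w$, put $\rho(x)=\beta_{D-x}(v,w)$. By (8), one traversal of each segment and of each $P_x$ gives all these numbers. Let $X$ consist of

- the key vertices;
- a minimizer of $\psi$ among the vertices outside the hull, if there are any;
- for each segment with interior vertices, a minimizer of $\psi$ and a minimizer of $\psi-\rho$ among them.

Then $|X|=O(|Z|+1)$.

(3) *Proof of (i).* Let $\Sigma=\operatorname{sk}(M,Z)$. If $x$ is outside the hull, then $D-x\equiv_Z\Sigma$ by (8). Lemma 1 gives $\varphi(x)=\psi(x)+\mu(\Sigma\cup K)-\mu(\Sigma)$. So $X$ contains a best vertex of this kind.

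Now let $x$ be interior to the segment with ends $v,w$. Let $\Sigma^-$ be $\Sigma$ without the edge $vw$. Let $\Sigma_x$ be $\Sigma^-$ with an edge $vw$ of cost $\rho(x)$, which is omitted if $\rho(x)=L$. By (8), $D-x\equiv_Z\Sigma_x$.

By the integral in (4), adding an edge $vw$ of cost $\rho$ to a graph $J$ lowers $\mu$ by $\max\{0,\beta_J(v,w)-\rho\}$. We have $\beta_{\Sigma^-}(v,w)=L$. With $\lambda=\beta_{\Sigma^-\cup K}(v,w)$, Lemma 1 gives

$$\begin{aligned}\varphi(x)&=\psi(x)+\mu(\Sigma_x\cup K)-\mu(\Sigma_x)\\ &=\mu(\Sigma^-\cup K)-\mu(\Sigma^-)+L+\min\{\psi(x)-\rho(x),\ \psi(x)-\lambda\}.\end{aligned}$$

Along the segment, only $\psi(x)$ and $\rho(x)$ vary. So, whatever $K$ is, one of the two chosen vertices minimizes $\varphi$ on the interior of the segment. This proves (i).

(4) *The graph $D^*$.* For $x\in X$, let $N_x$ be its set of neighbors in the hull of $X$. That hull has $O(|X|)$ segments, so $\sum_{x\in X}|N_x|=O(|X|)$. Define

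$$M^*=\operatorname{sk}\Big(M,\ X\cup\bigcup_{x\in X}N_x\Big),\qquad D^*=M^*\cup\bigcup_{x\in X}\operatorname{tr}(P_x,N_x).$$

This graph has size $O(|X|)$. In $M^*$, each $x\in X$ is joined precisely to $N_x$, by the original edges of $M$. By (7), an edge $yz$ of $\operatorname{tr}(P_x,N_x)$ is implied by the path $yxz$. Therefore $D^*\equiv_ZM^*\equiv_ZD$.

(5) *Proof of (ii).* Delete $x\in X$ from $D^*$. A trace edge belonging to a vertex $x'\ne x$ either disappears or is still implied by its path through $x'$. Thus $D^*-x$ has the same bottlenecks as the forest $(M^*-x)\cup\operatorname{tr}(P_x,N_x)$. These bottlenecks are again given by the right side of (8). Hence $D^*-x\equiv_{Z\setminus\{x\}}D-x$.

Once $\mu(M^*)$ is known, this forest also gives $\mu(D^*-x)$ in $O(1+|N_x|)$ time. Put

$$\pi^*(x)=\pi(x)+\mu(D-x)-\mu(D^*-x)\quad(x\in X),$$

and $\pi^*=\infty$ elsewhere. Lemma 1, applied with $K-x$, gives (ii). ■

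**Lemma 5.** In $O(m\log^{2a+1}n)$ time one can compute a spanning subgraph $H_0$ of $G[S]$ with $O(n\log^{2a}n)$ edges such that $H_0-F\equiv_{S\setminus F}G[S]-F$ whenever $|F|\le a$.

**Proof:** Break ties between costs by a fixed order. Label the vertices of $S$ by distinct strings of $\lceil\log_2n\rceil$ bits. A *subcube* is a subset of $S$ obtained by prescribing at most $a$ bits. Let $H_0$ be the union of the MSFs of $G[Q\cup Q']$ over all $O(\log^{2a}n)$ pairs of subcubes $Q,Q'$.

Let $yz$ be an edge of the MSF of $G[S]-F$. For each $x\in F$, prescribe one bit of $y$ in which $y$ differs from $x$. This gives a subcube $Q$ that contains $y$ and avoids $F$. Choose $Q'$ in the same way for $z$. The edge $yz$ is not the largest edge of any cycle of $G[S]-F$, so it is not the largest edge of any cycle of $G[Q\cup Q']$. Hence it belongs to $H_0$. ■

**Theorem 1.** Fix $a,b\ge0$ and $\varepsilon>0$. A best $(a,b)$-exchange can be found deterministically in time (2) and, if $a\ge2$, in time (3). In particular, for fixed $k\ge2$, a best $k$-swap can be found in $O(\min\{m,n^{3/2}\}^k\,n^\varepsilon)$ time.

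**Proof:** The running times were established in Section 2. We show by induction on the recursion that Algorithm 1 computes (5), and then recover the exchange.

(1) *Compression preserves the table and the invariants.* When one part is compressed, fix $(U,A)$ and the vertices assigned to all other slots. Everything outside $D$ then forms a graph $K$ that meets $D$ only in $Z$. By Lemma 4, the optimum over the remaining slot is unchanged, and every retained placement keeps its value.

The invariant on cross edges holds after localization by Lemma 3. It survives compression by Lemma 1, because $D^*\equiv_ZD$ and $Z$ contains every end of a cross edge that lies in $D$. The other invariant holds because $|B'|\le2a$.

(2) *Formula (6) is the optimum within its box.* Consider a placement that puts every slot in its chosen cluster. Let $D_F=(H'-F)+U'$, taken before compression. By Lemmas 3 and 1,

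$$\mu((H-F)+U+A^0)=\mu(D_F\cup K).$$

The graphs $D_F$ and $K$ share exactly the vertices $B'\cup U'$. The two parts of Lemma 1 therefore give

$$\mu(D_F\cup K)=\mu(K)-\mu(K^*)+\min_{A'\subseteq E(K^*)}\big(c(A')+\mu(D_F+(A')^0)\big).$$

Neither $K$ nor $K^*$ depends on the placement. Adding the prices and minimizing over placements yields (6).

(3) *Every placement is covered.* If $U$ contains a heavy vertex, absorbing that vertex gives exactly the required entry. Otherwise $U\subseteq R$ for some choice of $R$. Given a placement of finite price, follow the cutting phase from this choice, always selecting the clusters that contain the placed vertices. Either some placed vertex is a separator, and fixing its slot there covers the placement, or we reach a box that contains the placement.

Conversely, every finite value offered to an entry is the value of some placement. Thus $\tau$ is correct.

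(4) *Recovering the exchange.* For each $U\subseteq V\setminus S$ of size $b$, compute from the initial table

$$\min_{A\subseteq E(G[U])}\big(c(A)+\tau(U,A)\big)+\sum_{v\notin S\cup U}p_v .$$

With sorted adjacency lists and a precomputed prize total, this takes $O(\log n)$ time per set $U$. By Lemma 1(ii), the value is the minimum of $\mu(G[S'])+\sum_{v\notin S'}p_v$ over the sets $S'=(S\setminus F)\cup U$ with $|F|=a$. This quantity equals $f(S')+L<2L$ if $G[S']$ is connected, and is at least $2L$ otherwise. The smallest value therefore identifies a best exchange, or shows that none is feasible.

(5) *Dense graphs.* By Lemmas 5 and 1, replacing $G[S]$ by $H_0$ changes the value of no exchange. Every set $U$ occurs in some run, and step (4) applies to that run with $S\cup U_0$ in place of $S$. ■

## 4 Proof of conditional optimality

The *Combinatorial Clique Hypothesis* states that, for all constants $\ell\ge3$ and $\delta>0$, no combinatorial algorithm detects an $\ell$-clique in a $\nu$-vertex graph in $O(\nu^{\ell-\delta})$ time (see [17]). As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and similar algebraic methods. The restriction matters: such methods beat exhaustive search for cliques [18], and have recently done so for weighted cliques as well [19].

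Our reduction groups vertices into small cliques, as in [18]. Related reductions for geometric problems appear in [20].

**Lemma 6.** Fix integers $1\le s\le s'$, and let $\Gamma$ be a graph on $\nu$ vertices. One can construct a PCSTP instance and a feasible set $S$ such that the value of a best $(a,b)$-exchange determines whether $\Gamma$ has a clique of size $as+bs'$. The instance has costs in $\{1,2\}$, prizes in $\{0,1\}$ and $O(\nu^{\max\{2s,s'\}})$ vertices. Its number of edges and its construction time are $O(\nu^{s+s'})$, and are $O(\nu^{2s})$ if $b=0$.

**Proof:** Create $a$ *deletion classes*, each with one *candidate* vertex for every $s$-clique of $\Gamma$. Create $b$ *insertion classes*, each with one candidate for every $s'$-clique. If a class is empty, the required clique does not exist.

Call two vertex sets of $\Gamma$ *compatible* if every vertex of one is adjacent to every vertex of the other. Compatible sets are disjoint. So the required clique exists exactly when pairwise compatible candidates can be chosen, one from each class.

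Add a root and the following *clients*.

1. For any two deletion candidates that are incompatible or lie in the same class, add a client adjacent to both.
2. For each insertion class, add a client adjacent to all its candidates.
3. For each deletion candidate $x$ and each insertion class, add a client adjacent to $x$ and to the candidates of that class that are compatible with $x$.
4. For any two insertion classes $i<i'$ and each vertex $z$ of $\Gamma$, add a client adjacent to the candidates of class $i$ that do not contain $z$, and to the candidates of class $i'$ that are compatible with $\{z\}$.

All these edges cost 1. Join the root to every candidate at cost 1 and to every client at cost 2. Candidates have prize 0, and all other vertices have prize 1. Let $S$ contain all vertices except the insertion candidates. The size bounds follow by counting the four kinds of clients.

Every $(a,b)$-exchange has value at least $|S|-a+b-1$. Equality holds exactly when only candidates are deleted and every client has an adjacent candidate in the new solution.

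Clients of the first kind are satisfied exactly when the deleted candidates are pairwise compatible and come one from each deletion class. Those of the second kind are satisfied exactly when one candidate is inserted from each insertion class. Given this, the third kind expresses compatibility between deleted and inserted candidates. The fourth expresses compatibility between inserted candidates. So equality is attainable exactly when the clique exists. ■

**Theorem 2.** Fix $a,b$ with $\gamma>1$, a rational $\alpha\in(0,1/2]$, and $\delta>0$. Under the Combinatorial Clique Hypothesis, no combinatorial algorithm finds a best $(a,b)$-exchange in time

$$O\big(n^{\gamma+\alpha\min\{a,b\}-\delta}\big)$$

on graphs with at most $n$ vertices and $n^{1+\alpha}$ edges. This holds even for costs in $\{1,2\}$ and prizes in $\{0,1\}$.

**Proof:** Choose an even integer $d\ge4$ such that $\alpha d$ is an integer. Apply Lemma 6 with

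$$(s,s')=\begin{cases}(\alpha d,\ d)&\text{if } a\le b,\\ (d/2,\ d/2+\alpha d)&\text{if } a>b.\end{cases}$$

In both cases $\max\{2s,s'\}=d$ and $s+s'=(1+\alpha)d$. The instance therefore meets the size conditions for some $n=O(\nu^d)$. The clique size is

$$\ell=as+bs'=d\,(\gamma+\alpha\min\{a,b\}).$$

The construction takes $O(\nu^{\ell-1})$ time. Indeed, $\gamma>1$ means that $a+b\ge3$ or $(a,b)=(0,2)$. If $b=0$, then $\ell\ge3s>2s$. If $b\ge1$ and $a+b\ge3$, then $\ell\ge2s+s'$. If $(a,b)=(0,2)$, then $\ell=2s'>s+s'$.

The supposed algorithm would thus detect $\ell$-cliques in $O(\nu^{\ell-1}+\nu^{\ell-d\delta})$ time, contrary to the hypothesis. ■

For $a\ge2$ and $m=n^{1+\alpha}$, the exponent $\gamma+\alpha\min\{a,b\}$ is exactly that of the second term in (3). That term stops growing at $m=n^{3/2}$. Letting $\alpha$ tend to zero shows, under the same hypothesis, that no combinatorial algorithm lowers the exponent $\gamma>1$ in (2). When $\gamma=1$, that exponent is needed to read the input.

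## 5 Conclusion

For every fixed $k\ge2$, a best $k$-swap for the PCSTP can be found in $O(\min\{m,n^{3/2}\}^k\,n^\varepsilon)$ time, although there may be $\Theta(n^{2k})$ moves. The same method handles any fixed numbers of deletions and insertions. Under the Combinatorial Clique Hypothesis, the exponents in (2) and (3) are optimal for combinatorial algorithms, up to $\varepsilon$.

The hidden constants grow quickly with $a$, $b$ and $1/\varepsilon$, and the algorithm has not been implemented. The lower bound concerns best moves of a prescribed size, and it does not exclude faster algebraic algorithms.
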